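# A Tower Law for Indices in the Multiarmed Bandit Problem with Controlled Projects

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the multiarmed bandit problem with discount factor α in which every project is a finite Markov decision process with rewards in [0, 1]. Writeoff policies remain optimal, but we prove that the relation "should be started before" can be any tournament. For α close enough to 1, a wrong start loses a fixed fraction of the total reward. We then allow an index to be a string of bits or a continuous real vector, used by an arbitrary allocation rule. When the numbers of states and controls are unrestricted, the least length that guarantees a loss of at most ε/(1 − α) is a tower of exponentials of height (1 + o(1)) ln(1/ε)/ln(1/α), as ε → 0, uniformly in α ∈ [1/2, 1). The lower bound uses only two projects and no complexity assumption.**

## I. The Main Result

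Tsitsiklis [1] reaches the index rule in two steps. An inequality between optimal rewards shows that writeoff policies are optimal, and an argument of Whittle then gives the rule. The induction behind the first step is unaffected if working on a project also involves choosing a control. So a controlled project can still report, with one bit, whether it should be written off.

The second step needs an additional hypothesis [2], [3]. This leaves the question of how much a controlled project must report for us to decide which project to work on. One might hope that a few numbers suffice when a small loss is tolerated. In this section we show that priorities between controlled projects can be arbitrary. In Sections II and III we deduce that the required length of the report is a tower of exponentials, and we find its height asymptotically.

A *project* is a finite Markov decision process with a marked current state. We use the same letter $x$ for the project and for that state. At each time $t=0,1,\dots$ we select one of $N$ projects and a control $a$ available at its state $x$. We receive $(1-\alpha)\alpha^tR(x,a)$, where $\alpha\in(0,1)$ and $R(x,a)\in[0,1]$. The project moves to a random state whose law depends only on $x$ and $a$. The other projects stay where they are.

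The factor $1-\alpha$ places all total rewards in $[0,1]$. The retirement reward is zero, so retirement can be ignored. If a policy has expected reward $v$, we call $1-v$ its *cost*. This is its expected total cost when the one-period cost is $1-R$.

Let $V(x^1,\dots,x^N)$ be the optimal expected reward. For two projects, let $W(x,y)$ be the best expected reward among policies that give the first period to $x$. Thus $V(x,y)=\max\{W(x,y),W(y,x)\}$. Put $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(k+1)=2^{\mathrm{Tow}(k)}$, and let $\log^*n$ be the least $k$ with $\mathrm{Tow}(k)\ge n$. A *tournament* has exactly one of the arcs $i\to j$, $j\to i$ for each pair of distinct vertices.

**Theorem 1:** Let $\alpha\in(0,1)$ and a tournament on $\{1,\dots,n\}$, $n\ge2$, be given.

(a) There are projects $x^1,\dots,x^n$, each with $O(n+1/(1-\alpha))$ states and $O(n)$ controls per state, such that for every arc $i\to j$,
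$$W(x^j,x^i)<V(x^i,x^j)-10^{-4}\alpha^{21+\log^*n}.$$

(b) For every $K$ there are projects $x^1,\dots,x^n$ such that for every arc $i\to j$,
$$1-W(x^j,x^i)>K\,[1-V(x^i,x^j)].$$

Without controls, a wrong first period loses at most $1-\alpha$, since we can store its outcome and then imitate an optimal policy. The loss in (a) does not vanish as $\alpha\to1$.

The proof uses three lemmas. In the projects we construct, a state is a set, a control is an element of that set, and the next state is a random element of the control. We first define the sets.

Let $q_0=8$ and $D_0=4$. For $j\ge0$ put
$$q_{j+1}=q_j^{D_j/2},\qquad D_{j+1}=\sqrt{q_{j+1}},\qquad \eta_j=D_j/q_j .$$
Then $q_1=64$ and $q_2=2^{24}$. Every $q_j$ with $j\ge1$ is a power of 4, and every $D_j$ is an even integer. With $\eta_{-1}=1/8$ we have
$$\prod_{j\ge-1}(1-\eta_j)\ge\frac78\cdot\frac12\cdot\frac78\,(1-2^{-11})>\frac38. \tag{1}$$

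We define finite sets $\Sigma_0,\Sigma_1,\dots$, where $\Sigma_j$ is divided into $q_j^2$ *bundles* of equal size. Let $\Sigma_0$ consist of 64 of the 126 five-element subsets of $\{1,\dots,10\}$ that contain 1. Its bundles are singletons.

Given $\Sigma_j$, label its bundles by the points of the plane over the field with $q_j$ elements. For each polynomial $f$ of degree at most $D_j$, form the union of the bundles on the graph of $f$. These unions are the members of $\Sigma_{j+1}$. Two of them belong to the same bundle when their polynomials differ by a constant. This gives $q_j^{D_j}=q_{j+1}^2$ bundles, each with $q_j$ members. Since $|\Sigma_j|\le q_j^3$ and $D_j\ge4$,
$$|\Sigma_{j+1}|\ge|\Sigma_j|^{5/3}. \tag{2}$$

**Lemma 1:**

(a) Distinct $a,a'\in\Sigma_{j+1}$ satisfy $|a\cap a'|\le\eta_j|a|$.

(b) If $a\in\Sigma_{j+2}$ and $u\in\Sigma_j$, then exactly a fraction $1/q_j$ of the elements of $a$ contain $u$.

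(c) For $k\ge2$, the family $\Sigma_k$ contains $q_{k-1}\ge\mathrm{Tow}(k)^2$ pairwise disjoint sets.

*Proof:* Two distinct graphs share at most $D_j$ of their $q_j$ points, which gives (a).

The graphs of $f+c$, as $c$ ranges over the field, partition the plane. Hence each bundle of $\Sigma_{j+1}$ is a partition of $\Sigma_j$ into $q_j$ sets. This gives (b), because $a$ is a union of such bundles. It also gives the disjoint sets in (c).

Finally, $D_1\ge\mathrm{Tow}(2)$, and $D_{j+1}=q_j^{D_j/4}\ge2^{D_j}$ for $j\ge1$. So $q_{k-1}=D_{k-1}^2\ge\mathrm{Tow}(k)^2$. ∎

Fix $k\ge2$. For $P\subseteq\Sigma_k$ and nonempty $F\subseteq\Sigma_{k-1}$, we define a project $[P,F]$. Its initial state, the *root*, has control set $P\cup F$. Its other states are the members of $\Sigma_j$ for $0\le j<k$, said to be of *level* $j$, and the complements $\bar B=\{1,\dots,10\}\setminus B$ of the sets $B\in\Sigma_0$, said to be of level $-1$. The moves are as follows.

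- At a state $s$ of level at least 1, the controls are the elements of $s$.
- A control $a\in\Sigma_j$ with $j\ge1$ leads to a uniformly random element of $a$.
- A control $B\in\Sigma_0$ leads to $\bar B$.
- States of levels 0 and $-1$ are *terminal*.

Before introducing rewards, consider the following game. We move two such projects, adaptively and in any order, until both are terminal. The outcome is a *match* if the two terminal sets are disjoint, and a *mismatch* otherwise. Two terminal sets of the same level always intersect: either both contain 1, or both are five-element subsets of $\{2,\dots,10\}$.

**Lemma 2:** Consider the game with $[P,F]$ and $[P',F']$ in which $[P,F]$ must move first.

(a) If some $a\in P$ is contained in $F'$, a match can be obtained with certainty.

(b) Let $\lambda\in[0,1]$. If $|a\cap F'|\le\lambda|a|$ for all $a\in P$, then every strategy gives a mismatch with probability at least $\frac38(1-\lambda)$.

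*Proof:* (a) Use the control $a$. The state of the first project is now a control of the second. Whenever the state $s$ of one project is a control of the other, use that control. If $s$ has level at least 1, the project that moved lands on an element of $s$, and the same situation recurs with the roles exchanged. If $s$ has level 0, it lands on $\bar s$, which is a match.

(b) Every move after the root lowers the level by 2, and a match needs terminal levels of opposite parity. So if the first move uses $P$, a match requires the second project to leave its root through $F'$. If the first move uses $F$, it must leave through $P'$.

If the required set is empty, a mismatch is certain. Otherwise we may delete the other controls of the second root, since using them makes a mismatch certain. We then regard that root as a state $F'$ of level $k$, or as a state $P'$ of level $k+1$, respectively. In either case the two levels sum to $2k-1$ after the first move.

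Call two states *linked* if they have levels $j$ and $j+1$ with $j\ge0$ and the lower is an element of the higher, or if they form a match. After a first move in $P$, the states are linked with probability at most $\lambda$. After a first move in $F$, their levels differ by 3, so they are not linked.

For each $j=k-2,\dots,0,-1$, exactly one later move lowers the sum of the levels from $2j+3$ to $2j+1$. Suppose that the states are not linked before this move. We claim that, conditionally on the past, they become linked with probability at most $\eta_j$.

For $j\ge0$, the new levels would have to be $j$ and $j+1$. There are two ways for this to happen.

- The moving project goes from level $j+2$ to $j$, while the other is at $s\in\Sigma_{j+1}$. The states were not linked, so the chosen control $a\in\Sigma_{j+1}$ differs from $s$. By Lemma 1(a), the new state lies in $s$ with probability at most $\eta_j$.
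- The moving project goes from level $j+3$ to $j+1$, while the other is at $u\in\Sigma_j$. By Lemma 1(b), the new state contains $u$ with probability $1/q_j\le\eta_j$.

For $j=-1$, the levels before the move are $\{1,0\}$ or $\{2,-1\}$. In the first case, the state $B$ of level 0 is not a control of the other project, so a match is impossible. In the second case, the last move is a uniform draw from eight sets, at most one of which gives a match. This proves the claim.

The states are therefore never linked with probability at least $(1-\lambda)\prod_{j=-1}^{k-2}(1-\eta_j)$. Now apply (1). ∎

We next add rewards, so that discounting alone makes a match desirable. Put $d=\lceil(k+1)/2\rceil$. Each project is terminal after at most $d$ moves. For an integer $L\ge1$, let
$$\beta=\alpha^L,\qquad Z=\sum_{r=1}^{10}\beta^{1-2r},\qquad \Delta_r=\beta^{1-2r}/Z .$$

A project can still be worked on after it reaches its terminal set $B$. It then has a single control and keeps that set. In its own period of work number $j=0,1,\dots$, the project pays
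$$R=\sum_{r=1}^{10}\Delta_r\,\mathbf 1\{j<d+L(r-1+\mathbf 1_B(r))\}. \tag{3}$$
For $j<d$ this equals 1 whatever $B$ turns out to be. So (3) defines a finite project with rewards in $[0,1]$, once the state includes a period counter stopped at $d+10L$. At a nonterminal state the counter is determined by the level. Define
$$G=1-\frac{10\,\alpha^{2d}}{Z},\qquad \gamma=\frac{\alpha^{2d}(1-\beta)^2}{\beta Z}.$$

**Lemma 3:** Let $x,y$ be two such projects, and let $p$ be the least mismatch probability when $x$ must move first. Then $W(x,y)\le G-p\gamma$, with equality if $p=0$.

*Proof:* Suppose that the terminal sets are $B$ and $B'$. The term $\Delta_r$ can be collected in at most
$$n_r=2d+L\bigl(2r-2+\mathbf 1_B(r)+\mathbf 1_{B'}(r)\bigr)$$
periods. The total reward is therefore at most
$$\sum_r\Delta_r(1-\alpha^{n_r})=1-\frac{\alpha^{2d}}Z\sum_r\beta^{\mathbf 1_B(r)+\mathbf 1_{B'}(r)-1}=G-\gamma\,|B\cap B'|. \tag{4}$$
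For the last equality, note that $|B|=|B'|=5$, so as many $r$ lie in both sets as in neither.

The thresholds in (3) are nondecreasing in $r$. Hence (4) is attained if we first complete $d$ periods of each project, in any order, and then take the remaining periods in order of decreasing reward. This earns $G$ when $p=0$.

For the upper bound it suffices to consider deterministic policies. Periods spent on a terminal project reveal nothing, so deleting them turns a policy into a strategy for the game. If after some history the policy never makes another move of the game, finish the game arbitrarily. The bound (4) then holds on every sample path, and we take expectations. ∎

Two choices of $L$ will be used. First, let $L$ be the least integer with $\beta\le5/6$. Then $\beta>5\alpha/6$, so
$$\beta Z=\sum_{r=0}^9\beta^{-2r}\le\alpha^{-18}\sum_{r=0}^9(1.44)^r<85\,\alpha^{-18}.$$
Since $(1-\beta)^2\ge1/36$ and $2d\le k+2$, we obtain
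$$\gamma>\frac{\alpha^{2d+18}}{3060}\ge\frac{\alpha^{k+20}}{3060}. \tag{5}$$
Second, we may let $L\to\infty$, in which case
$$\frac{\gamma}{1-G}=\frac{(1-\beta)^2}{10\beta}\to\infty. \tag{6}$$

*Proof of Theorem 1:* Take the least $k\ge2$ with $|\Sigma_k|\ge n$. By Lemma 1(c), $k\le1+\log^*n$. Choose distinct *names* $a_1,\dots,a_n\in\Sigma_k$, and let
$$x^i=[\,\{a_j:i\to j\},\ a_i\,].$$

Suppose that $i\to j$. Lemmas 2(a) and 3 give $V(x^i,x^j)=W(x^i,x^j)=G$. The names available as controls at the root of $x^j$ all differ from $a_i$. So Lemma 2(b) applies to a start with $x^j$, with $\lambda=\eta_{k-1}\le1/8$. Therefore
$$W(x^j,x^i)\le G-\tfrac{21}{64}\gamma .$$

The inequality in (a) follows from (5), because $21/(64\cdot3060)>10^{-4}$. Part (b) follows from (6). For the sizes in (a), the minimality of $k$ and (2) give $\sum_{j<k}|\Sigma_j|=O(n)$, and the terminal sets with their counters contribute $O(k+1/(1-\alpha))$ states. ∎

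## II. The Length of a Nearly Optimal Index

An *index of length* $\ell$ assigns to each project $x$ a point $I(x)$ of $\{0,1\}^\ell$ or of $\mathbb R^\ell$. In the real case we require $I$ to be continuous in the rewards and transition probabilities when the states, the controls and the marked state are fixed. Some such condition is needed, because one real number can encode a whole project. The index may depend on $\alpha$ and on the desired accuracy, and it need not be computable.

An *allocation rule* is any function that names a project, given the time and the current values $I(x^1),\dots,I(x^N)$. The index is *$\varepsilon$-optimal* if some allocation rule has the following property: for every $N\ge2$ and all projects, there is a policy that always works on the project named and earns at least $V-\varepsilon$. This policy may choose its controls with full knowledge of all the projects. For projects without controls, the Gittins index is a real index of length 1 with no loss.

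**Theorem 2:** Let $\alpha,\varepsilon\in(0,1)$. The following statements hold for both kinds of index.

(a) If $k\ge2$ is an integer and $\varepsilon\le10^{-4}\alpha^{k+20}$, then every $\varepsilon$-optimal index has length at least $\mathrm{Tow}(k)$. This holds even if only $N=2$ is considered.

(b) If $h$ is an integer with $\alpha^h\le\varepsilon/2$, then there is an $\varepsilon$-optimal index of length at most $\mathrm{Tow}(h+\log^*(h/\varepsilon)+C)$, where $C$ is an absolute constant.

(c) No index of finite length, with any allocation rule, guarantees a cost within a constant factor of the optimal cost, even for $N=2$.

Let $\ell(\alpha,\varepsilon)$ be the least length of an $\varepsilon$-optimal index of either given kind. Taking the largest $k$ in (a) and the least $h$ in (b), we obtain
$$\log^*\ell(\alpha,\varepsilon)=(1+o(1))\,\frac{\ln(1/\varepsilon)}{\ln(1/\alpha)}\qquad(\varepsilon\to0), \tag{7}$$
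uniformly in $\alpha\in[1/2,1)$. The term $\log^*(h/\varepsilon)$ is negligible here because the fraction in (7) is at least $\log_2(1/\varepsilon)$.

Thus, to first order, each period of the effective horizon adds one exponential. For fixed $\varepsilon<10^{-4}$, the same bounds show that the height of the tower is of order $1/(1-\alpha)$ as $\alpha\to1$.

*Proof of (a) and (c):* Let $n=\mathrm{Tow}(k)$. By Lemma 1(c), there are pairwise disjoint names $a_0,a_1,\dots,a_n,c_1,\dots,c_n\in\Sigma_k$. Fix $u_0\in a_0$. For $1\le i\le n$, let
$$y_i=[\,\{c_i\},\ a_i\,].$$

For $\theta\in[-1,1]^n$, define a project $x_\theta$ as in Section I, but with the following controls at the root.

- For each $j\ge1$, one control acts as $a_j$ with probability $\max\{\theta_j,0\}$, and as $a_0$ otherwise.
- For each $j\ge1$ and $u\in c_j$, one control acts as $u$ with probability $\max\{-\theta_j,0\}$, and as $u_0$ otherwise.

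Only the transition probabilities depend on $\theta$, and they do so continuously. Let $P_\theta\subseteq\Sigma_k$ and $F_\theta\subseteq\Sigma_{k-1}$ consist of the controls that occur with positive probability in this description. Any policy using $x_\theta$ can be imitated by a randomized policy using $[P_\theta,F_\theta]$. So the upper bounds on rewards from Section I apply to $x_\theta$.

Suppose that $\theta_i=1$. Starting with $x_\theta$ and the control $a_i$ earns $G$ against $y_i$. Since $c_i\cap F_\theta=\emptyset$, Lemma 2(b) applies with $\lambda=0$ to a start with $y_i$.

Suppose that $\theta_i=-1$. Every $u\in c_i$ can then be executed with certainty, so starting with $y_i$ earns $G$. Every member of $P_\theta$ is disjoint from $a_i$, so Lemma 2(b) applies with $\lambda=0$ to a start with $x_\theta$.

By Lemma 3,
$$\begin{aligned}\theta_i=1&\ \Longrightarrow\ W(x_\theta,y_i)=G,\quad W(y_i,x_\theta)\le G-\tfrac38\gamma,\\ \theta_i=-1&\ \Longrightarrow\ W(y_i,x_\theta)=G,\quad W(x_\theta,y_i)\le G-\tfrac38\gamma.\end{aligned} \tag{8}$$

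Now let $I$ have length less than $n$. We claim that $I(x_\theta)=I(x_{\theta'})$ for some $\theta,\theta'$ and $i$ with $\theta_i=1$ and $\theta'_i=-1$. For a binary index, two of the $2^n$ vertices of the cube must receive the same value. For a real index, we use the Borsuk–Ulam theorem: a continuous map from the boundary of $[-1,1]^n$ to $\mathbb R^{n-1}$ takes the same value at some pair $\theta,-\theta$.

At time 0, the allocation rule makes the same choice for $(x_\theta,y_i)$ as for $(x_{\theta'},y_i)$. By (8), it loses at least $3\gamma/8$ in one of these problems. With the choice of $L$ in (5), this exceeds $\varepsilon$, which proves (a). For (c), choose $k$ so that $n$ exceeds the length of the index, and use (6). ∎

Interaction and randomization do not remove the tower. Suppose that two parties each know one project, share random bits, and exchange messages in order to choose the first project. Suppose that their expected loss is at most $10^{-4}\alpha^{k+20}/3$ for every pair of projects.

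Write $n=\mathrm{Tow}(k)=2^r$ and identify $\{1,\dots,n\}$ with $\{0,1\}^r$. Give one party $x_\theta$, where $\theta_j=(-1)^{\langle z,j\rangle}$ for some $z\in\{0,1\}^r$, and give the other $y_i$. By (5) and (8), their choice computes $\langle z,i\rangle\bmod2$ with error probability at most $1/3$. This is known to require $\Omega(r)$ bits of communication in the worst case [4, Ch. 3], and here $r=\mathrm{Tow}(k-1)$.

## III. An Index That Attains the Height

We now prove Theorem 2(b). Let $V_t$ be the optimal reward over $t$ periods, with $V_0=0$. A nonempty finite family of projects can be regarded as one project, whose controls select a member of the family and a control of that member. For projects $x,y$ and a control $a$ at $x$, put
$$Q_t(x,a;y)=(1-\alpha)R(x,a)+\alpha E[V_{t-1}(x',y)],$$
where $x'$ is the next state of $x$.

Let $\rho_t(x,z)$ be the largest, over $1\le\tau\le t$, of the Hausdorff distances in the supremum norm between the finite sets of functions
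$$\{Q_\tau(x,a;\cdot)\}_a\quad\text{and}\quad\{Q_\tau(z,a';\cdot)\}_{a'}.$$
Put $\rho_0=0$. Each $\rho_t$ is a pseudometric, and $\rho_{t-1}\le\rho_t$. We write $x^{-i}$ for the family of all projects other than $x^i$.

**Lemma 4:** Let $N\ge2$, and suppose that $\rho_t(x^i,z^i)\le e$ for all $i$. Then
$$|V_t(x^1,\dots,x^N)-V_t(z^1,\dots,z^N)|\le te .$$
Moreover, if $t\ge1$, then for each control $a'$ at $z^i$ there is a control $a$ at $x^i$ with
$$|Q_t(x^i,a;x^{-i})-Q_t(z^i,a';z^{-i})|\le te. \tag{9}$$

*Proof:* We use induction on $t$, the case $t=0$ being immediate. Choose $a$ so that $Q_t(x^i,a;\cdot)$ is uniformly within $e$ of $Q_t(z^i,a';\cdot)$. By the induction hypothesis, replacing $z^{-i}$ by $x^{-i}$ changes $Q_t$ by at most $(t-1)e$. This gives (9). Exchanging the two families, and maximizing over projects and controls, gives the bound on $V_t$. ∎

The error in Lemma 4 does not depend on $N$.

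**Lemma 5:** For integers $m\ge16$ and $h\ge1$, the projects can be partitioned into at most $2^b$ classes of $\rho_h$-diameter at most $2(2h)^h/m$, where $b\le\mathrm{Tow}(h+\log^*(m^5))$.

*Proof:* Put $e_0=0$ and $e_t=2te_{t-1}+2/m$. Then $e_t+2/m\le2t(e_{t-1}+2/m)$, so $e_h\le2(2h)^h/m$. We construct partitions into at most $2^{b_t}$ classes of $\rho_t$-diameter at most $e_t$, starting with $b_0=0$.

Given the partition for $t-1$, choose a representative of each class, and write $\hat x$ for the representative of $x$. Let $b=b_{t-1}$ and $s=m^2(b+1)$.

Consider a control $a$ at $x$, with next state $x'$. There is a list of representatives $u_1,\dots,u_s$ such that, for every representative $z$,
$$\Bigl|E[V_{t-1}(\widehat{x'},z)]-\frac1s\sum_{j=1}^sV_{t-1}(u_j,z)\Bigr|\le\frac1m .$$
Indeed, draw the $u_j$ independently from the law of $\widehat{x'}$. By Hoeffding's inequality, the probability of failure for some $z$ is at most $2^{b+1}\exp(-2s/m^2)<1$.

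By Lemma 4, it follows that for every project $y$,
$$\Bigl|E[V_{t-1}(x',y)]-\frac1s\sum_{j=1}^sV_{t-1}(u_j,\hat y)\Bigr|\le(t-1)e_{t-1}+\frac1m .$$

Define the *type* of the control to be one such list together with the integer $\lfloor mR(x,a)\rfloor$. Controls of the same type have functions $Q_t$ within $2(t-1)e_{t-1}+2/m\le e_t$ of each other. Classify each project by its previous class and by the set of types of its current controls. The new classes have $\rho_t$-diameter at most $e_t$, and we may take
$$b_t=b+(m+1)2^{m^2b(b+1)}.$$

Let $w_t=\max\{b_t,m\}$. Since $w_{t-1}\ge16$, we have $w_t\le2^{2w_{t-1}^4}$, and hence $w_t^5\le2^{w_{t-1}^5}$. As $w_0=m$, the bound on $b_h$ follows. ∎

*Proof of Theorem 2(b):* Apply Lemma 5 with $m=\lceil8h^2(2h)^h/\varepsilon\rceil$. The classes have diameter at most $e=\varepsilon/(4h^2)$. Choose a representative of each.

The binary index of a project is the label of its class. The real index is the vector of its $\rho_h$-distances to the representatives. This vector is continuous, because a small change in the rewards and transition probabilities of a project changes the $h$-period reward of every policy by a small amount, uniformly over the accompanying projects.

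The two lengths are at most $b$ and $2^b$. Since $m^5\le2^{O((h/\varepsilon)^2)}$, both satisfy the stated bound. Either index identifies a representative within distance $e$ of the project.

At time $t<h$, the rule finds such representatives $z^1,\dots,z^N$. It names a project $i$ for which some control $a'$ at $z^i$ attains $V_{h-t}(z^1,\dots,z^N)$. The policy uses the corresponding control $a$ from (9). By Lemma 4,
$$Q_{h-t}(x^i,a;x^{-i})\ge V_{h-t}(x^1,\dots,x^N)-2he .$$

Summing these losses, the policy earns at least $V_h-2h^2e=V_h-\varepsilon/2$ in the first $h$ periods. Afterwards it may act arbitrarily. Since $V\le V_h+\alpha^h\le V_h+\varepsilon/2$, the index is $\varepsilon$-optimal. ∎

## IV. Two Controls per State

The tower relies on states with many controls. With only two controls per state, we still obtain a lower bound exponential in the effective horizon. We do not determine the exact rate in this case.

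**Theorem 3:** There is an absolute constant $C$ with the following property. Let $\alpha\in(0,1)$, $n\ge2$ and $\varepsilon_n=\frac12\cdot10^{-4}\alpha^{C\log_2n}$, and consider only projects with at most two controls per state. Every tournament on $n$ vertices can be realized with a loss of more than $\varepsilon_n$ for a wrong start, and every $\varepsilon_n$-optimal index for this class has length at least $n$. Theorems 1(b) and 2(c) also hold for this class.

*Proof:* For tournaments, start from the projects of Theorem 1. For indices, start from the projects $x_\theta$ and $y_i$ with the given $n$, using the least $k\ge2$ for which $q_{k-1}\ge2n+1$.

In the latter case, if $k\ge3$, lower $D_{k-2}$ to the least even value that preserves $q_{k-1}\ge2n+1$. Then $D_{k-2}\ge4$ and $q_{k-1}\le(2n+1)^2$. Lemma 2 remains valid, since it uses $\eta_j$ only for $j\le k-2$, and none of these has increased. In both cases $|\Sigma_{k-1}|\le n^{O(1)}$, so (2) gives
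$$\sum_{j<k}\log|\Sigma_j|=O(\log n).$$

Replace each choice of a control by a balanced tree of binary choices. Each binary choice takes one period, and the last one executes the control. Increase $d$ so that every project is terminal within $d$ periods; $d=O(\log n)$ suffices. Keep the rewards (3). The intermediate periods reveal nothing, so the argument of Lemma 3 applies when a move of the game is taken to occur at its execution.

Arrange the tree at the root as follows. Cut each name into two equal halves. The first binary choice retains all root controls associated with $\Sigma_k$. Of the controls indexed by elements of names, it retains either those in the first halves or those in the second halves.

A correct start still earns $G$, because the correct project can execute its control before the other is touched. If the wrong project receives the first period, it must discard half of the answers that it might need. For the controls that remain, the hypothesis of Lemma 2(b) holds with $\lambda=1/2$, whichever project executes a control first. The loss is therefore at least $3\gamma/16$.

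By the first inequality in (5), this exceeds $\frac12\cdot10^{-4}\alpha^{2d+18}$. The proofs of Theorems 1, 2(a) and 2(c) now apply with this loss, using (6) for the statements about costs. ∎

## V. On Earlier Work

Bandit problems with controlled projects are usually called bandit superprocesses. Whittle [2] proved an index rule when each project has a choice of controls that is optimal for all retirement rewards, and Glazebrook [3] examined the need for that condition. In general Whittle's integral formula is only an upper bound on $V$ [5], [6].

For related undiscounted selection problems, policies that fix each project's controls in advance give approximation guarantees [7], including a factor $1-1/e$ for reward maximization [8]. A special case with many projects is NP-hard and has an approximation scheme [9].

To our knowledge, none of this work bounds from below the length of a general index that is only required to be nearly optimal. With two projects the optimal policy can be computed in polynomial time by linear programming, so the obstruction found here concerns information rather than computation. We have not tried to optimize the constant $10^{-4}$.

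Several of our tools come from elsewhere.

- Reducing an equality test to a short one through about $\log^*n$ alternating rounds of coding is the idea behind the authentication protocols of Gemmell and Naor [10] and of Naor, Segev and Smith [11].
- The danger of moves made out of turn in such protocols was noticed by Gehrmann [12]. Our bundles play a role similar to the random shifts in [11].
- The pseudometric $\rho_t$ is related to bisimulation metrics [13], and the sampling in Lemma 5 is the argument used in [14] to find sparse mixed strategies.
- The use of the Borsuk–Ulam theorem against continuous encodings follows [15].

The new step is to show that two independent projects, coupled only by discounting, can be made to carry out such a protocol at one round per period, and that no faster growth of the tower is possible.

## References

[1] J. N. Tsitsiklis, "A lemma on the multiarmed bandit problem," *IEEE Trans. Automat. Contr.*, vol. AC-31, pp. 576–577, 1986.

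[2] P. Whittle, "Multi-armed bandits and the Gittins index," *J. Royal Statist. Soc.*, B, vol. 42, pp. 143–149, 1980.

[3] K. D. Glazebrook, "On a sufficient condition for superprocesses due to Whittle," *J. Appl. Probab.*, vol. 19, pp. 99–110, 1982.

[4] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge: Cambridge Univ. Press, 1997.

[5] D. B. Brown and J. E. Smith, "Optimal sequential exploration: Bandits, clairvoyants, and wildcats," *Oper. Res.*, vol. 61, pp. 644–665, 2013.

[6] D. Hadfield-Menell and S. Russell, "Multitasking: Efficient optimal planning for bandit superprocesses," in *Proc. UAI*, 2015.

[7] S. Chawla, D. Christou, A. Harlev, and Z. Scully, "Combinatorial selection with costly information," arXiv:2412.03860, 2024.

[8] S. Chawla, D. Christou, and T. Dang, "Commitment gap via correlation gap," arXiv:2508.20246, 2025.

[9] H. Fu, J. Li, and D. Liu, "Pandora box problem with nonobligatory inspection: Hardness and approximation scheme," in *Proc. STOC*, 2023.

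[10] P. Gemmell and M. Naor, "Codes for interactive authentication," in *Proc. CRYPTO*, 1993.

[11] M. Naor, G. Segev, and A. Smith, "Tight bounds for unconditional authentication protocols in the manual channel and shared key models," in *Proc. CRYPTO*, 2006.

[12] C. Gehrmann, "Cryptanalysis of the Gemmell and Naor multiround authentication protocol," in *Proc. CRYPTO*, 1994.

[13] N. Ferns, P. Panangaden, and D. Precup, "Metrics for finite Markov decision processes," in *Proc. UAI*, 2004.

[14] R. J. Lipton and N. E. Young, "Simple strategies for large zero-sum games with applications to complexity theory," in *Proc. STOC*, 1994.

[15] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, pp. 469–478, 1989.
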